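\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\clf}{\mathcal{F}}
\newcommand{\hx}{\hat X}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ink}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}}

\title{\bf Planar Networks of Double-ended Queues:\\ Heavy Traffic Steady States beyond Resource Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We place a double-ended queue at every site of an $m\times m$ torus. Sellers and buyers arrive according to independent stationary renewal processes with finite third moments, and abandon at exponential rates of order $1/n$. While waiting, the two classes move between queues as two symmetric, finite range, irreducible random walks, which may differ in both speed and preferred direction. We find the heavy traffic limit of the steady state queue length as $n\to\infty$, for every growth rate of $m$. The two-piece normal law known for a single queue persists when $m^2\log m=o(n)$. On larger tori the queue length is of order $\sqrt{\log n}$. Its limit is then the terminal value of a martingale governed by the equation $2M_\ell=M_{uu}/\sqrt{\det D(M_u)}$, where $D$ interpolates between the diffusion matrices of the two classes. Whenever these matrices differ, this limit gives mass $\varepsilon^{\zeta+o(1)}$ to $[-\varepsilon,\varepsilon]$ with $\zeta<1$, so it has no bounded density. We also obtain the joint limit at several sites, and the long time behavior of large balanced networks without abandonment.
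\end{abstract}

\section{Introduction}

Consider a city with many taxi stands, or a good that is traded in many local markets. At each location sellers wait for buyers or buyers wait for sellers. A trader who is not matched may give up, but may also try a nearby location. Such moves cancel an excess of sellers in one place against an excess of buyers in another. We ask how long the queues then are, and whether the network behaves like one large market.

The single double-ended queue goes back to Kashyap \cite{Kas}. Liu, Gong and Kulkarni \cite{LGK} treat renewal arrivals and exponential patience, with abandonment rates of about $\theta/n$ for sellers and $\gamma/n$ for buyers. They show that in heavy traffic the steady state queue length is of order $\sqrt n$. In suitable units its limit has the two-piece normal density proportional to
\begin{equation}\label{twopiece}
\exp\{cu-\theta (u^+)^2/2-\gamma(u^-)^2/2\}.
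\end{equation}
Liu \cite{Liu} allows general patience times. The paper \cite{LGK} closes by proposing multidimensional double-ended queues, with order books in mind. We study the multidimensional system that arises from its taxi and market examples, and we let the number of queues grow. For a fixed network of one-sided queues with mobile customers, heavy traffic limits are due to Borst and Simatos \cite{BS}.

Our network is also the reaction $A+B\to\emptyset$ with random input. When the two species move in the same way, the signed occupation number has linear drift. This underlies the physical theory of steady state segregation, for which the critical dimension is two; see Lindenberg et al.\ \cite{LWK} and ben-Avraham and Doering \cite{bAD}. Without input, Bramson and Lebowitz \cite{BL} find the decay of the density for equal mobilities. Unequal mobilities destroy the linearity. See Cabezas et al.\ \cite{CRS} for rigorous bounds in that case, and Argyrakis and Kopelman \cite{AK} for simulations.

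We assume symmetric, finite range, irreducible moves, exponential patience, and stationary renewal arrivals with finite third moments. No relation between the moves of the two classes is required. The results are as follows; the first four hold in heavy traffic (Assumption \ref{ass}).
\begin{itemize}
\item[(1)] The steady state is approximated by that of a system of asymmetric Ornstein--Uhlenbeck processes, whatever the size of the torus (Theorem \ref{approx}).
\item[(2)] The scaled queue length at a site converges in law (Theorem \ref{main}, the main result). The size of the torus enters through one number $\tau\in[0,1]$. The case $\tau=0$, which means $m^2\log m=o(n)$, gives \eqref{twopiece}.
\item[(3)] If $\tau>0$ and the classes have different diffusion matrices, the limit has an anomalous exponent at the origin (Theorem \ref{small}). It is then neither normal nor two-piece normal.
\item[(4)] If $\tau>0$, the queue lengths at several sites converge jointly to the endpoints of a branching diffusion (Theorem \ref{joint}).
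\item[(5)] With equal arrival rates, no abandonment and $m^2\ge t$, the queue length at time $t$ in an initially empty network is of order $\sqrt{\log t}$, with a limit of the same kind (Theorem \ref{transient}).
\end{itemize}

Two earlier works are closest in method. Dunlap and Gu \cite{DG} describe the two-dimensional heat equation with weak nonlinear multiplicative noise by a forward-backward equation in logarithmic time. We borrow their martingale point of view. The tree structure in (4) appears there, and earlier in Cox and Griffeath \cite{CG}. In \cite{DG} the differential operator is linear, whereas here it carries the nonlinearity. Antonov et al.\ \cite{ABGK}, following earlier physics work cited there, apply perturbative renormalization to $\partial_th=\Delta V(h)+\text{noise}$. Their one-loop counterterm $V''/V'$ agrees with our equation when the two diffusion matrices are proportional. In general our drift is not the Laplacian of a function of the state, and a different equation results. We derive it by comparing the network, one range of scales at a time, with every mixture of the seller and buyer walks (Lemma \ref{energy}). The resulting inequalities determine the limit (Lemma \ref{ident}).

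Section \ref{model} defines the network. Section \ref{special} finds the scaling from the linear case. Section \ref{results} states the theorems, and Section \ref{ext} lists open questions. Proofs are in Appendix \ref{proofs}.

As for notation, $u^\pm=\max\{\pm u,0\}$, and functions of a real variable act on vectors coordinatewise. For a point $x$ of the torus, $|x|$ is its Euclidean distance from $0$. The letter $C$ denotes constants that do not depend on $n$ or $m$ and may change from line to line.

\section{Model formulation}\label{model}

Let $\Lambda=(\ZZ/m\ZZ)^2$. At time $t$ there are $X_x^+(t)$ sellers and $X_x^-(t)$ buyers waiting at $x\in\Lambda$, where $X_x(t)\in\ZZ$. A trader who reaches a site where the other class is waiting trades at once, and both parties leave.

Fix two stationary renewal processes of rate one. Their interarrival times are strictly positive, have finite third moments, and have variances $v_s,v_b$ with $v_s+v_b>0$. The arrival processes $N^s_x$ and $N^b_x$ of sellers and buyers are independent copies of these, run at speeds $\alpha_n$ and $\beta_n$. Put $a_n^2=\alpha_nv_s+\beta_nv_b$.

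Each waiting seller moves from $x$ to $x+y$ at rate $r_+(y)$ and abandons at rate $\theta/n$. For buyers the rates are $r_-(y)$ and $\gamma/n$. Here $\theta,\gamma>0$, and we write $\kappa=\min\{\theta,\gamma\}$. Each function $r_\pm:\ZZ^2\to[0,\infty)$ is even and has finite support generating $\ZZ^2$. Define
\begin{align*}
(A_+z)_x&=\sum_yr_+(y)(z_x-z_{x+y})+\frac\theta nz_x, & A&=\frac{A_++A_-}2,\\
(A_-z)_x&=\sum_yr_-(y)(z_x-z_{x+y})+\frac\gamma nz_x, & B&=\frac{A_+-A_-}2 .
\end{align*}
Since $A_+X^+-A_-X^-=AX+B|X|$, the initially empty network satisfies
\begin{equation}\label{evol}
X(t)=N^s(t)-N^b(t)-\int_0^t\big(AX(u)+B|X(u)|\big)\,du+\mathcal M(t).
\end{equation}
Here $\mathcal M$ is the compensated sum of the moves and abandonments. It is a martingale conditionally on all arrivals.

\begin{lemma}\label{steady}
For fixed $n$ and $m$, $X(t)$ converges in law as $t\to\infty$ to a translation invariant random vector $X^n(\infty)$.
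\end{lemma}

\section{A special case: identical mobility and patience}\label{special}

Suppose that $r_+=r_-$, $\theta=\gamma$, and the arrivals are Poisson. Then $B=0$, and the steady state covariance matrix $\Sigma$ solves
\[
2A\Sigma=(\alpha_n+\beta_n)I+\E|X^n_0(\infty)|\,(2A-\theta I/n).
\]
So the size of the fluctuations is set by the Green function $A^{-1}(0,0)$. In general we need the Green function of every mixture of the two walks. For $q\in[-1,1]$ let
\[
A_q=A+qB,\qquad D_\pm=\frac12\sum_yr_\pm(y)\,yy^{\mathsf T},\qquad
D(q)=\frac{1+q}2D_++\frac{1-q}2D_-,\qquad \rho(q)=\sqrt{\det D(q)}.
\]
The function $\rho$ is smooth and positive. Let $\hat A_q(k)$, $k\in(2\pi/m)\ZZ^2\cap(-\pi,\pi]^2$, be the Fourier eigenvalues of $A_q$. Put $p_t=e^{-tA}(0,\cdot)$ and $T=\min\{m^2,n\}$.

\begin{lemma}\label{green}
The following hold uniformly in $n$, $m$ and $q$.
\begin{itemize}
\item[\rm(i)] $C^{-1}(|k|^2+1/n)\le\hat A_q(k)\le C(|k|^2+1/n)$. There is $\omega<1$ such that $BA_q^{-1}$ has norm at most $\omega_q=\omega/(1-|q|\omega)$ on $\ell^2(\Lambda)$.
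\item[\rm(ii)] $p_t(x)\le C(t^{-1}+m^{-2})$ and $\int_0^\infty\|Ap_t\|_{\ell^2}\,dt\le C$.
\item[\rm(iii)] For $1\le S\le T$,
\[
(S^{-1}+A_q)^{-1}(0,0)=\frac{\log S}{4\pi\rho(q)}+O(1),\qquad
A_q^{-1}(0,0)=\frac1{m^2\hat A_q(0)}+\frac{\log T}{4\pi\rho(q)}+O(1).
\]
\end{itemize}
\end{lemma}

The last formula has a term of order $n/m^2$, due to the imbalance of the whole network, and a term of order $\log T$, due to differences between regions. Accordingly we set
\[
g=g_n=\frac n{m^2}+\frac{\log T}{4\pi},\qquad \sigma_n=a_n\sqrt{g_n/2},\qquad \hx^n=X^n(\infty)/\sigma_n .
\]
Note that $g_n\to\infty$ as $n\to\infty$, however $m$ is chosen.

\section{Diffusion approximation and steady state limits}\label{results}

\begin{assumption}\label{ass}
The data $r_\pm,\theta,\gamma$ and the two unit rate renewal processes are fixed as in Section \ref{model}. As $n\to\infty$, with $m=m_n\ge1$,
\[
\alpha_n,\beta_n\to\alpha\in(0,\infty),\qquad c_n:=\frac{n(\alpha_n-\beta_n)}{\sigma_n}\to c\in\RR,\qquad \frac{\log T}{4\pi g_n}\to\tau\in[0,1].
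\]
\end{assumption}

For $m=1$ the second condition is the heavy traffic condition of \cite{LGK}. The third always holds along a subsequence. We have $\tau=0$ exactly when $m^2\log m=o(n)$, and $\tau=1$ exactly when $n=o(m^2\log m)$. If $\tau>0$, then $\sigma_n$ is of order $\sqrt{\log n}$.

\subsection{Diffusion approximation}

Let $f(u)=\sqrt{u^2+n^{-2}}-n^{-1}$, a smooth version of $|u|$. For independent standard Brownian motions $W_x$, $x\in\Lambda$, consider
\begin{equation}\label{sde}
dZ=\big(c_n/n-AZ-Bf(Z)\big)\,dt+\sqrt{2/g}\;dW .
\end{equation}

\begin{theorem}\label{approx}
Equation \eqref{sde} has a unique stationary law. Under Assumption \ref{ass}, $\hx^n$ can be coupled with a vector $Z^n$ having this law so that $\max_x\E(\hx^n_x-Z^n_x)^2\to0$.
\end{theorem}

\subsection{The limiting distribution}

\begin{lemma}\label{profile}
There is a unique smooth convex function $\mu:\RR\to\RR$ with
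\begin{equation}\label{ode}
\mu''(z)=\rho(\mu'(z))\,\big(\mu(z)-z\mu'(z)\big),\qquad \mu'(\pm\infty)=\pm1 .
\end{equation}
The functions $\mu''$ and $\mu(z)-|z|$ are bounded.
\end{lemma}

Put $M(\ell,u)=\sqrt\ell\,\mu(u/\sqrt\ell)$ for $\ell>0$. Then
\begin{equation}\label{pde}
M_\ell=\frac{M_{uu}}{2\sqrt{\det D(M_u)}},\qquad M(0,u)=|u| .
\end{equation}
Define
\[
h(u)=\frac{\theta+\gamma}2\,u+\frac{\theta-\gamma}2\,M(\tau,u),
\]
an increasing function with slope between $\theta$ and $\gamma$. If $\tau<1$, let $U_0$ have density proportional to
\begin{equation}\label{init}
\exp\Big\{\frac1{1-\tau}\int_0^u\big(c-h(v)\big)\,dv\Big\}.
\end{equation}
If $\tau=1$, let $U_0=h^{-1}(c)$. Given an independent standard Brownian motion $\mathsf W$, let
\begin{equation}\label{limit}
dU_t=\rho\big(M_u(\tau-t,U_t)\big)^{-1/2}\,d\mathsf W_t,\qquad 0\le t\le\tau .
\end{equation}
The coefficient is bounded, and is Lipschitz in space for $t$ away from $\tau$. Hence \eqref{limit} has a unique strong solution.

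\begin{theorem}\label{main}
Under Assumption \ref{ass}, $\hx^n_0\Rightarrow U_\tau$. The mean number of traders waiting at a site satisfies $\E|X^n_0(\infty)|/\sigma_n\to\E M(\tau,U_0)$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] If $\tau=0$, then $h(u)=\theta u^+-\gamma u^-$ and the limit is \eqref{twopiece}. If $\tau=1$, the abandonment rates only fix the starting point $U_0$, and the rest is determined by $D_\pm$.
\item[(ii)] Informally, $M(\ell,u)$ is the mean number of traders per site in a region of logarithmic size $\ell$ whose average imbalance is $u$. One more unit of imbalance is an extra seller with probability $(1+M_u)/2$, and a missing buyer otherwise. It therefore spreads with matrix $D(M_u)$.
\item[(iii)] If $D_+$ and $D_-$ are proportional, then $\rho$ is affine and $\varrho=\rho(M_u)$ solves the logarithmic diffusion equation $2\varrho_\ell=(\log\varrho)_{uu}$. Otherwise $\rho$ is strictly concave.
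\end{itemize}
\end{remark}

If $D_+=D_-$, then $U_\tau$ is the sum of $U_0$ and an independent normal variable. In every other case with $\tau>0$, nearly balanced sites are anomalously frequent. Let
\[
\lambda(z)=\rho(\mu'(z)),\qquad w(z)=\mu(z)-z\mu'(z),\qquad
\zeta=\inf_{0\ne F\in C_c^\infty(\RR)}\frac{\int (F')^2/w}{\int\lambda F^2/w}.
\]

\begin{theorem}\label{small}
If $\tau>0$ and $D_+\ne D_-$, then $\zeta<1$ and
\[
\lim_{\varepsilon\downarrow0}\frac{\log\PP(|U_\tau|\le\varepsilon)}{\log\varepsilon}=\zeta .
\]
In particular $U_\tau$ has no bounded density.
\end{theorem}

For example, let $\theta=\gamma$, let sellers prefer horizontal moves, and let the buyers' walk be the sellers' walk turned by a right angle. If both classes used either one of these walks, the limit would be the same normal law. By Theorem \ref{small}, the actual limit is not normal when $\tau>0$.

\subsection{Several sites, and networks without abandonment}

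\begin{theorem}\label{joint}
Let Assumption \ref{ass} hold with $\tau>0$. Let $x_1,\dots,x_k\in\Lambda$ depend on $n$, and suppose that
\[
\frac{\log\max\{1,\min(|x_i-x_j|^2,T)\}}{\log T}\to b_{ij}.
\]
Then $(\hx^n_{x_i})_{i\le k}\Rightarrow(U^i_\tau)_{i\le k}$. The $U^i$ solve \eqref{limit} from the same $U_0$. They are driven by jointly Gaussian Brownian motions, independent of $U_0$, with $\E\,\mathsf W^i_t\mathsf W^j_{t'}=\min\{t,t',\tau(1-b_{ij})\}$.
\end{theorem}

\begin{theorem}\label{transient}
Consider the initially empty network of Section \ref{model} with no abandonment and both arrival rates equal to $\alpha$. Put $a^2=\alpha(v_s+v_b)$. If $t\to\infty$ and $m^2\ge t$, then
\[
\frac{X_0(t)}{a\sqrt{(\log t)/8\pi}}\Rightarrow U_1,\qquad \E|X_0(t)|\sim\mu(0)\,a\sqrt{\frac{\log t}{8\pi}},
\]
where $U$ solves \eqref{limit} with $\tau=1$ and $U_0=0$.
\end{theorem}

\section{Extensions}\label{ext}

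Three questions are left open.
\begin{itemize}
\item[1.] Passengers at taxi stands often do not move at all. If $r_-=0$, the constant $\omega$ of Lemma \ref{green} cannot be kept away from one, and our estimates fail.
\item[2.] We have used exponential patience times. With general patience the order in which waiting traders are matched will matter.
\item[3.] Our compactness argument gives no rate of convergence. Since the large parameter is $\log n$ when $\tau>0$, we expect the convergence to be slow.
\end{itemize}

\appendix
\section{Proofs}\label{proofs}

For random vectors $F,H$ indexed by $\Lambda$ we write
\[
(F,H)=m^{-2}\sum_x\E F_xH_x,\qquad \|F\|^2=(F,F),\qquad \|F\|_{-1}^2=(F,A^{-1}F).
\]
We use this only for jointly translation invariant vectors, for which $(F,H)=\E F_0H_0$. Angle brackets denote quadratic variation.

\pf{Proof of Lemma \ref{steady}} Couple two networks $X,X'$ with the same arrivals as follows. At each site pair as many sellers of $X$ as possible with sellers of $X'$, and do the same for buyers. Paired traders move and abandon together, which leaves $X-X'$ unchanged. There are $|X_x-X'_x|$ unpaired traders at $x$. A move by one of them does not increase $\sum_x|X_x-X'_x|$, and an abandonment reduces it by one. Thus
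\begin{equation}\label{L1}
e^{\kappa t/n}\,\E\sum_x|X_x(t)-X'_x(t)|\quad\text{is nonincreasing.}
\end{equation}
Counting arrivals and abandonments gives $\E\sum_x|X_x(t)|\le m^2(\alpha_n+\beta_n)n/\kappa$. Compare networks started empty at times $0$ and $s$, and use stationarity of the arrivals. This shows that the laws of $X(t)$ are Cauchy in the Wasserstein distance of order one. \ink

\pf{Proof of Lemma \ref{green}} The sum $\sum_yr_\pm(y)(1-\cos k\cdot y)$ equals $k\cdot D_\pm k+O(|k|^4)$, and on $[-\pi,\pi]^2$ it vanishes only at $0$. This gives the bounds on $\hat A_q$. Hence $|\hat A_+-\hat A_-|\le\omega(\hat A_++\hat A_-)$ for some $\omega<1$, and (i) follows.

Part (ii) follows from $m^{-2}\sum_{k\ne0}e^{-t\hat A(k)}\le C/t$. Indeed, by Parseval's identity this also gives $\|Ap_t\|_{\ell^2}\le\hat A(0)e^{-t\hat A(0)}+C(1+t)^{-3/2}$.

For (iii), consider $m^{-2}\sum_k(S^{-1}+\hat A_q(k))^{-1}$. The $O(m^2/S)$ terms with $|k|\le S^{-1/2}$ contribute $O(1)$. In the other terms we may replace the denominator by $k\cdot D(q)k$, and then the sum by an integral, at a cost $O(1)$. We are left with
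\[
(2\pi)^{-2}\int_{S^{-1/2}<|k|<1}\frac{dk}{k\cdot D(q)k}=\frac{\log S}{4\pi\rho(q)}.
\]
The second formula is obtained in the same way with $S=T$, after setting aside the term $k=0$. \ink

\pf{Proof of Lemma \ref{profile}} For a continuous $Q:\RR\to[-1,1]$ put
\[
w(z)=K\exp\Big\{-\int_0^zy\rho(Q(y))\,dy\Big\},\qquad \tilde Q(z)=-1+\int_{-\infty}^z\rho(Q)\,w,
\]
with $K$ chosen so that $\tilde Q(\infty)=1$. Since $\rho$ is bounded above and below, the functions $\tilde Q$ have a common Lipschitz constant. The map $Q\mapsto\tilde Q$ is continuous for locally uniform convergence. Schauder's theorem gives a fixed point, which is smooth. Then $\mu=w+zQ$ satisfies $\mu'=Q$ and \eqref{ode}.

For any solution of \eqref{ode},
\begin{equation}\label{wid}
w'=-z\lambda w,\qquad \mu''=\lambda w .
\end{equation}
So $w$ is positive, and $w$, $\mu''$ and $1-|\mu'|$ have Gaussian tails. This gives the stated bounds. Uniqueness is proved after Lemma \ref{ident}; until then $\mu$ is any fixed solution. \ink

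\subsection{Proof of Theorem \ref{approx}}

The function $f$ is $1$-Lipschitz. By Lemma \ref{green}(i), two solutions of \eqref{sde} with the same noise satisfy
\begin{equation}\label{contract}
\frac d{dt}\|Z-Z'\|_{-1}^2\le-2(1-\omega)\|Z-Z'\|^2 .
\end{equation}
The same holds pathwise, without the expectation. Since $A\ge\kappa/n$, this is an exponential contraction for fixed $n$. Hence there is a unique stationary solution $Z(t)$, $t\in\RR$. It is square integrable and translation invariant, and it is adapted to the filtration $\clf_t$ generated by the increments of $W$ before time $t$. From now on $Z$ denotes this solution.

It\^o's formula and stationarity give
\[
\|Z\|^2+(Z,A^{-1}Bf(Z))=\frac{2c_n}{\theta+\gamma}\,\E Z_0+\frac{A^{-1}(0,0)}g .
\]
As $|f(u)|\le|u|$, we conclude that
\begin{equation}\label{L2}
\|Z\|\le C .
\end{equation}

\begin{lemma}\label{couple}
Let $N$ be a stationary renewal process of rate one whose interarrival times have variance $v$ and finite third moment. For each $\delta>0$, $N$ can be coupled with a standard Brownian motion $W$ so that $\Xi(t)=N(t)-t-\sqrt v\,W(t)$ satisfies
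\[
\E\Big(\int_IF\,d\Xi\Big)^2\le\delta\int_IF^2+C_\delta\Big(\sup_I|F|+\int_I|F'|\Big)^2
\]
for all bounded intervals $I\subset[0,\infty)$ and all $F\in C^1$.
\end{lemma}

\pf{Proof} Let $e(t)$ be the time from $t$ to the next arrival. It is stationary and square integrable. Let $\xi_i$ be the interarrival time that begins at the $i$th arrival. As in \cite{DM},
\[
N(t)-t=G(t)+e(t)-e(0),\qquad G(t)=\sum_{i\le N(t)}(1-\xi_i).
\]
Fix $L>0$ and let $G_j=G(jL)-G((j-1)L)$. Given the history of $e$ up to time $(j-1)L$, the law of $G_j$ depends only on $e((j-1)L)$.

By Wald's identities, given $e(0)$ the variable $G_1$ has mean zero and variance $v\,\E[N(L)\mid e(0)]\le C(1+L)$. By Anscombe's theorem and the elementary renewal theorem, the conditional law of $G_1/\sqrt L$ tends to $N(0,v)$ together with its second moment. Now apply the conditional quantile coupling in each block. This produces i.i.d.\ $N(0,L)$ variables $\eta_j$ such that the $G_j-\sqrt v\,\eta_j$ are martingale differences. Their common variance is $o(L)$ as $L\to\infty$, by dominated convergence.

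Join the partial sums of the $\eta_j$ by independent Brownian bridges to obtain $W$. Then
\[
\Xi(t)=\sum_{j\le t/L}(G_j-\sqrt v\,\eta_j)+\Xi'(t),\qquad \sup_t\E\,\Xi'(t)^2<\infty .
\]
For the sum, use orthogonality and $\sum_{jL\in I}F(jL)^2\le L^{-1}\int_IF^2+3(\sup_I|F|+\int_I|F'|)^2$. For $\Xi'$, integrate by parts. Then take $L$ large. \ink

\pf{Proof of Theorem \ref{approx}} Fix $\delta\in(0,1)$ and apply Lemma \ref{couple} independently to all arrival streams. We obtain independent standard Brownian motions $W_x$ such that the processes
\[
\Xi_x(t)=N_x^s(t)-N^b_x(t)-(\alpha_n-\beta_n)t-a_nW_x(t)
\]
are i.i.d., centered, and satisfy the bound of that lemma up to a constant factor. Drive \eqref{sde} by $W$ from an independent stationary initial state. Take the clocks for moves and abandonments independent of all this. Then $\mathcal M$ remains a martingale given the arrivals, $W$ and $Z$.

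Let $Y(t)=\sigma_n^{-1}\int_0^te^{-(t-u)A}\,d\Xi(u)$. We have $\sum_x\int_0^\infty p_u(x)^2du=A^{-1}(0,0)/2\le Cg$. Also $\sup_up_u(x)\le\int_0^\infty|\partial_up_u(x)|\,du$. By Minkowski's inequality and Lemma \ref{green}(ii), the squares of these integrals have bounded sum over $x$. Therefore
\[
\sup_t\|Y(t)\|^2\le C\delta+C_\delta/g .
\]
Put $\hx=X/\sigma_n$ and $\Delta=\hx-Z-Y$. By \eqref{evol} and \eqref{sde},
\[
d\Delta=-\big[A\Delta+B(|\hx|-f(Z))\big]dt+\sigma_n^{-1}d\mathcal M .
\]
By Lemma \ref{green}(i), a jump $J$ of $X$ has $J\cdot A^{-1}J\le C$ if it is a move, and $J\cdot A^{-1}J\le Cn$ if it is an abandonment. Per trader, these occur at rates at most $C$ and $C/n$. Hence
\begin{equation}\label{compare}
\begin{aligned}
\frac d{dt}\|\Delta\|_{-1}^2&\le-2\|\Delta\|^2+2\omega\|\Delta\|\big(\|\Delta\|+\|Y\|+n^{-1}\big)+C\sigma_n^{-1}\E|\hx_0|\\
&\le-(1-\omega)\|\Delta\|^2+C\delta+o(1).
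\end{aligned}
\end{equation}
Here we used $\E|\hx_0|\le\|\Delta\|+\|Y\|+\|Z\|$, and $o(1)$ refers to $n\to\infty$, uniformly in $t$. It follows that
\[
\limsup_{t\to\infty}\frac1t\int_0^t\|\hx(u)-Z(u)\|^2du\le C\delta+o(1).
\]
By Lemma \ref{steady}, any limit point of the time averaged law of $(\hx,Z)$ is a translation invariant coupling of $\hx^n$ and $Z^n$. It satisfies the same bound by Fatou's lemma. Since $\delta$ is arbitrary, the theorem follows. \ink

\subsection{Estimates for the diffusion}

We begin with the linearization of \eqref{sde}. The argument is the perturbation method of Meyers \cite{Mey}. It needs no smallness assumption here, because $\omega<1$ for any two walks.

\begin{lemma}\label{response}
Let $b_x(t)\in[-1,1]$ be measurable. Let $j$ solve $j'=-Aj-B(bj)$ with $j(0)=\mathbf 1_{\{0\}}$. Then $j\ge0$, $\sum_xj_x(t)\le e^{-\kappa t/n}$, and $\sum_x|x|^2j_x(t)\le Ct$. There is $p_0\in(2,3]$, independent of $n,m,b$, such that for $p\in\{2,p_0\}$ and $S\ge1$,
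\begin{equation}\label{Lp}
\int_S^{2S}\sum_xj_x(t)^p\,dt\le CS^{2-p}(1+S/m^2)^{p-1}e^{-\kappa S/n}.
\end{equation}
\end{lemma}

\pf{Proof} The equation reads $j'=-A_+(\frac{1+b}2j)-A_-(\frac{1-b}2j)$. It is the forward equation of a walk with symmetric bounded jumps at bounded rates, killed at rate at least $\kappa/n$. This gives the first three claims.

Consider the operator $\mathcal KF(t)=\int_{-\infty}^tBe^{-(t-u)A}F(u)\,du$ on $L^p(\RR\times\Lambda)$. Its symbol is $\hat B(k)/(i\xi+\hat A(k))$, so its $L^2$ norm is at most $\omega$. Its $L^4$ norm is bounded uniformly in $n$ and $m$, for the following reason. Regard the symbol as a smooth function of $(\xi,k)\in\RR^3$, periodic in $k$. For $k\in[-3\pi/2,3\pi/2]^2$ we have $\hat A(k)\ge|k|^2/C$, the first derivatives of $\hat A,\hat B$ are $O(|k|)$, and their second derivatives are bounded. So the symbol stays uniformly bounded there after applying any subset of the operators $\xi\partial_\xi$, $k_1\partial_{k_1}$, $k_2\partial_{k_2}$. After a smooth cutoff in $k$, this is the hypothesis of the Marcinkiewicz multiplier theorem \cite[Chapter IV]{St}, which gives a uniform bound on $L^4(\RR^3)$. Periodizing from $[-\pi,\pi]^2$ and restricting to $k\in(2\pi/m)\ZZ^2$ increase the multiplier norm by at most an absolute factor \cite{Jod,dL}.

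By Riesz--Thorin interpolation, $\mathcal K$ has norm at most $(1+\omega)/2$ on $L^{p_0}$ for some $p_0\in(2,3]$. Let $\vartheta$ equal $0$ before $S/2$, equal $1$ after $S$, and be linear in between. Then
\[
\vartheta j=-\mathcal K(b\vartheta j)+j^0,\qquad j^0(t)=\int_0^te^{-(t-u)A}\vartheta'(u)j(u)\,du .
\]
Since $\mathcal K$ is causal, the norm of $\vartheta j$ in $L^p([0,2S]\times\Lambda)$ is at most $C$ times that of $j^0$. For $t\le2S$, Lemma \ref{green}(ii) gives
\[
\|j^0(t)\|_{\ell^p}\le\frac2Se^{-\kappa S/2n}\int_0^{2S}\|p_u\|_{\ell^\infty}^{1-1/p}du\le Ce^{-\kappa S/2n}(S^{-1}+m^{-2})^{1-1/p}.
\]
This proves \eqref{Lp}. \ink

For a process $F$ put $F^{[s]}_x(t)=\E[F_x(t)\mid\clf_{t-s}]$. We omit the argument $t$ when it is $0$. Let $J_r(y,x)=\partial Z_x(0)/\partial Z_y(-r)$ be the derivative of the flow of \eqref{sde}. By stationarity and translation invariance,
\begin{equation}\label{transport}
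\big(J_r(y,y+x)\big)_{x\in\Lambda}\ \text{ has the law of }\ j(r),
\end{equation}
where $j$ is as in Lemma \ref{response} with $b=f'(Z)$. Let $F=\phi(Z)$, where $\phi$ is the identity or $f$. The Clark--Ocone formula reads
\begin{equation}\label{clark}
F_x-F^{[s]}_x=\sqrt{2/g}\,\sum_y\int_{-s}^0\E\big[\phi'(Z_x(0))J_{-u}(y,x)\mid\clf_u\big]\,dW_y(u).
\end{equation}

The next lemma shows that $F^{[s]}$ varies slowly in space and time, and is close to a spatial average of $F$.

\begin{lemma}\label{regular}
Let $F$ be $Z$ or $f(Z)$, let $s\ge1$, and put $\epsilon_s=(1+s/m^2)/g$.
\begin{itemize}
\item[\rm(i)] $\|F-F^{[1]}\|^2\le2/g$, and $\|F^{[s]}-F^{[s']}\|^2\le C\epsilon_se^{-\kappa s/n}$ for $s\le s'\le2s$.
\item[\rm(ii)] $\E\big(F^{[s]}_x(t)-F^{[s]}_0\big)^2\le C(|x|^2+|t|)/s+C\epsilon_s$.
\item[\rm(iii)] If $\nu\ge0$ on $\Lambda$ and $\sum_x\nu_x\le1$, then
\[
\E\Big(\sum_x\nu_xF_x-F^{[s]}_0\Big)^2\le C\Big[\frac sg\sum_x\nu_x^2+\frac1s\sum_x|x|^2\nu_x+\Big(1-\sum_x\nu_x\Big)^2+\epsilon_s\Big].
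\]
\end{itemize}
\end{lemma}

\pf{Proof} Part (i) follows from \eqref{clark}, Jensen's inequality, \eqref{transport} and Lemma \ref{response}.

For (ii), let $z=Z(0)$ and $z'=(Z_{x+y}(t))_{y\in\Lambda}$. It\^o's formula and \eqref{L2} give $\|Z(t)-Z(0)\|^2_{-1}\le C|t|$. Also $|e^{ik\cdot x}-1|^2\le C|x|^2\hat A(k)$. Hence $\|z-z'\|^2_{-1}\le C(|x|^2+|t|)$. Start \eqref{sde} from $z$ and from $z'$ with a common fresh noise. The Markov property, stationarity and \eqref{contract} yield
\[
\int_0^\infty\E\big(F^{[r]}_x(t)-F^{[r]}_0\big)^2dr\le C(|x|^2+|t|).
\]
Choose $r\in[s,2s]$ at which the integrand is at most its average over $[s,2s]$, and apply (i).

For (iii), \eqref{clark}, \eqref{transport} and Young's inequality give
\[
\E\Big(\sum_x\nu_x(F_x-F_x^{[s]})\Big)^2\le\frac2g\int_0^s\E\sum_y\Big(\sum_x\nu_{x+y}\,j_x(r)\Big)^2dr\le\frac{2s}g\sum_x\nu_x^2 .
\]
The remaining difference $\sum_x\nu_xF_x^{[s]}-F^{[s]}_0$ is bounded using (ii) and \eqref{L2}. \ink

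We now come to the main estimate. Over any range of scales, the variance of $Z$ agrees with that of the linear system with operator $A_q$, up to an error controlled by the variance of $f(Z)-qZ$ over the same range.

\begin{lemma}\label{energy}
Let $q\in[-1,1]$, $\Gamma=f(Z)-qZ$, and $1\le\sqrt g\le s'\le s\le T$. Let $\chi$ be a process, stationary in space and time jointly with $Z$, such that $|\chi|\le1$ and $\chi(t)$ is $\clf_{t-s}$-measurable. Suppose that $\chi$ is $C/s$-Lipschitz in time, and that its first and second spatial differences are bounded by $C/\sqrt s$ and $C/s$. Write $F^\circ=F^{[s']}-F^{[s]}$. Then
\[
\Big|\,\|\chi Z^\circ\|^2-\frac{\log(s/s')}{4\pi\rho(q)g}\|\chi\|^2\Big|\le\omega_q\,\|\chi Z^\circ\|\,\|\chi\Gamma^\circ\|+Cg^{-1/4}.
\]
\end{lemma}

\pf{Proof} Let $r\in\{s,s'\}$ and $S=r/\sqrt g$. Put $K=(S^{-1}+A_q)^{-1}$, $\Pi=K/S$ and $L=BA_q^{-1}$. Then $A_qK=I-\Pi$ and $BK=L(I-\Pi)$. The drift in \eqref{sde} equals $c_n/n-A_qZ-B\Gamma$. Since $(\chi Z,K\chi Z)$ is constant in time, It\^o's formula gives
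\begin{equation}\label{ito}
(Z,A_q\chi K\chi Z)+(\Gamma,B\chi K\chi Z)=\frac{K(0,0)}g\|\chi\|^2+\big(\dot\chi Z+\chi c_n/n,\,K\chi Z\big).
\end{equation}
The last term is $O(S/s)$, because $K$ has norm at most $S$ and $s\le n$.

Write $\nabla_yF_x=F_{x+y}-F_x$. We have
\[
A_\pm(\chi F)-\chi A_\pm F=-\sum_yr_\pm(y)\nabla_y\chi\,\nabla_yF-F\sum_yr_\pm(y)\nabla_y\chi .
\]
The last sum is $O(1/s)$, since $r_\pm$ is even. Take $F=K\chi Z$. Then $\|F\|\le CS$, and $\|\nabla_yF\|^2\le C(F,A_qF)\le CS$ for $y$ in the support of $r_\pm$. So in \eqref{ito} we may move $A_q$ and $B$ past $\chi$ at a cost $O(\sqrt{S/s})=O(g^{-1/4})$. This gives
\[
\big(\chi Z+L\chi\Gamma,\,(I-\Pi)\chi Z\big)=\frac{K(0,0)}g\|\chi\|^2+O(g^{-1/4}).
\]
The kernel $\nu=\Pi(0,\cdot)$ is the law of a killed random walk at an independent exponential time of mean $S$. Thus $\sum_x|x|^2\nu_x\le CS$ and $0\le1-\sum_x\nu_x\le CS/n$. By Parseval's identity, $\sum_x\nu_x^2\le C/S$. It follows that $\|\Pi\chi Z-\chi\Pi Z\|\le Cg^{-1/4}$. Lemma \ref{regular}(iii) gives $\|\Pi Z-Z^{[r]}\|\le Cg^{-1/4}$. With Lemma \ref{green}(iii) we obtain
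\[
\big(\chi Z+L\chi\Gamma,\,\chi(Z-Z^{[r]})\big)=\frac{\log r}{4\pi\rho(q)g}\|\chi\|^2+O(g^{-1/4}).
\]
Subtract this identity for $r=s'$ from the one for $r=s$. The left side becomes $(\chi Z+L\chi\Gamma,\chi Z^\circ)$. The whole vector $\chi(0)$ is $\clf_{-s}$-measurable. So by orthogonality of martingale increments the left side equals $\|\chi Z^\circ\|^2+(L\chi\Gamma^\circ,\chi Z^\circ)$. Finally, $L$ has norm at most $\omega_q$. \ink

\subsection{Proofs of Theorems \ref{main} and \ref{joint}}

The following lemma identifies the limit. Its proof adapts the uniqueness argument of the four step scheme \cite{MPY}.

\begin{lemma}\label{ident}
Let $U,V$ be continuous square integrable martingales on $[0,\tau]$ with $V_\tau=|U_\tau|$ and $d\ip V\le d\ip U\le C\,dt$. Put $\mathsf a_t=d\ip U/dt$ and $\mathsf b_t(q)=d\ip{V-qU}/dt$. Suppose that almost surely, for almost every $t$,
\begin{equation}\label{star}
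|\mathsf a_t-1/\rho(q)|\le C\sqrt{\mathsf b_t(q)}\qquad\text{for all }q\in[-1,1].
\end{equation}
Then $V_t=M(\tau-t,U_t)$ for all $t$, and $\mathsf a_t=1/\rho(M_u(\tau-t,U_t))$ for almost every $t$.
\end{lemma}

\pf{Proof} Let $\Theta_t=V_t-M(\tau-t,U_t)$ and $Q_t=M_u(\tau-t,U_t)$. Both $V_t=\E[|U_\tau|\mid\clf_t]$ and $M(\tau-t,U_t)$ are within $C\sqrt{\tau-t}$ of $|U_t|$, where $\clf_t$ is here the filtration of the two martingales. Hence $|\Theta_t|\le C\sqrt{\tau-t}$. By It\^o's formula and \eqref{pde},
\[
d\Theta_t=(dV_t-Q_t\,dU_t)-\tfrac12M_{uu}(\tau-t,U_t)\big(\mathsf a_t-1/\rho(Q_t)\big)dt,\qquad d\ip\Theta_t=\mathsf b_t(Q_t)\,dt .
\]
Fix $\delta>0$. By \eqref{star}, on $[0,\tau-\delta]$ the drift is bounded by $C\delta^{-1/2}\sqrt{\mathsf b_t(Q_t)}$. So Novikov's condition holds, and Girsanov's theorem gives an equivalent measure under which $\Theta$ is a bounded martingale on this interval. Thus $|\Theta_t|\le\operatorname{ess\,sup}|\Theta_{\tau-\delta}|\le C\sqrt\delta$ for $t\le\tau-\delta$. Letting $\delta\to0$ gives $\Theta\equiv0$. Then $\mathsf b_t(Q_t)=0$, and \eqref{star} gives the value of $\mathsf a_t$. \ink

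This also proves uniqueness in Lemma \ref{profile}. Given another solution $\tilde\mu$, construct $\tilde M$ and $U$ from it, with $\tau=1$ and $U_0=u$. Put $V_t=\tilde M(1-t,U_t)$. This pair satisfies the hypotheses of Lemma \ref{ident}, because $1/\rho$ is Lipschitz. Hence $\tilde\mu(u)=V_0=\mu(u)$.

\pf{Proof of Theorem \ref{main}} By Theorem \ref{approx} and \eqref{L2}, it suffices to identify the limit law of $Z_0(0)$. We may pass to subsequences freely. In Steps 1 and 2 assume that $\tau>0$, so that $T\to\infty$ and $g$ is of order $\log T$.

\medskip\noindent{\em Step 1: tightness.} For $0\le t\le\tau$ put
\[
s(t)=T^{1-t/\tau},\qquad U^n_t=Z^{[s(t)]}_0,\qquad V^n_t=f(Z)^{[s(t)]}_0 .
\]
These are continuous martingales, bounded in $L^2$. Let $H_r(y)=\E[J_r(y,0)\mid\clf_{-r}]$. By \eqref{clark}, and because $J\ge0$ and $|f'|\le1$,
\[
\ip{U^n}_t=\frac2g\int_{s(t)}^T\sum_yH_r(y)^2\,dr,\qquad d\ip{V^n}\le d\ip{U^n}.
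\]
Fix $R\ge1$ and split the sum over $y$ into three parts.
\begin{itemize}
\item The terms with $H_r(y)\le R/r$ and $|y|\le R\sqrt r$ add up to at most $9R^4/r$. Their contribution to $\ip{U^n}$ is $CR^4$-Lipschitz in $t$.
\item The terms with $H_r(y)\le R/r$ and $|y|>R\sqrt r$ have total expectation at most $C/(Rr)$. This follows from \eqref{transport} and the second moment bound in Lemma \ref{response}.
\item If $H_r(y)>R/r$, then $H_r(y)^2\le(r/R)^{p_0-2}H_r(y)^{p_0}$. By \eqref{transport} and \eqref{Lp}, the expected integral of these terms over $[S,2S]$ is at most $CR^{2-p_0}$ for $1\le S\le T$.
\end{itemize}
There are $O(g)$ dyadic intervals in $[1,T]$. So the last two parts contribute at most $CR^{2-p_0}$ to $\E\ip{U^n}_\tau$. Since $R$ is arbitrary, the brackets are tight in $C[0,\tau]$ and uniformly integrable.

Continuous martingales with tight initial values and $C$-tight brackets are tight, and their brackets converge jointly with them \cite[Chapter VI]{JS}. So along a subsequence, $(U^n,V^n)$ and its brackets converge to a pair $(U,V)$ of continuous square integrable martingales and its brackets. We have $d\ip V\le d\ip U$. By Lemma \ref{regular}(i), $Z_0(0)\Rightarrow U_\tau$ and $V_\tau=|U_\tau|$.

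\medskip\noindent{\em Step 2: the dynamics.} Fix $0\le t_1<\dots<t_k<t<t'<\tau$ and a Lipschitz function $\Phi$ with $|\Phi|\le1$. Put $s=s(t)$, $s'=s(t')$, and
\[
\chi^0_x(u)=\Phi\big(Z^{[s(t_i)]}_x(u),\,f(Z)^{[s(t_i)]}_x(u);\ i\le k\big),\qquad
\chi_x(u)=\frac1s\int_{u-s}^u\sum_y(\nu*\nu)_y\,\chi^0_{x+y}(v)\,dv .
\]
Here $\nu$ is the uniform law on $\{1,\dots,\lceil\sqrt s\,\rceil\}^2$. For large $n$, $\chi$ satisfies the hypotheses of Lemma \ref{energy}. Since $s/s(t_i)\to0$, Lemma \ref{regular}(ii) gives $\|\chi-\chi^0\|\to0$.

We have $\|\chi Z^\circ\|^2=\E[\chi_0^2(\ip{U^n}_{t'}-\ip{U^n}_t)]$, and similarly for $\Gamma^\circ$. Also $\log(s/s')/(4\pi g)\to t'-t$. By uniform integrability we may pass to the limit in Lemma \ref{energy}. Using $2xy\le\eta x^2+y^2/\eta$, we find that for every $\eta>0$ the two processes
\begin{equation}\label{sub}
G_t=\frac{\omega_q}2\big(\eta\ip U_t+\eta^{-1}\ip{V-qU}_t\big)\pm\big(\ip U_t-t/\rho(q)\big)
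\end{equation}
satisfy $\E[\Phi(U_{t_i},V_{t_i};i\le k)^2(G_{t'}-G_t)]\ge0$. By approximation and continuity of paths, they are submartingales in the filtration of $(U,V)$. A continuous submartingale of finite variation is nondecreasing.

Take $q=0$, $\eta=1$ and the minus sign in \eqref{sub}. This gives $(1-\omega)\,d\ip U\le dt/\rho(0)$. Next differentiate \eqref{sub} for rational $q$ and $\eta$, extend by continuity, and minimize over $\eta$. This gives $|\mathsf a_t-1/\rho(q)|\le\omega_q\sqrt{\mathsf a_t\mathsf b_t(q)}$, and hence \eqref{star}. By Lemma \ref{ident} and L\'evy's characterization, $U$ solves \eqref{limit} with a Brownian motion independent of $U_0$. Moreover,
\begin{equation}\label{V0}
V_0=M(\tau,U_0).
\end{equation}

\medskip\noindent{\em Step 3: the initial value.} For any $\tau\in[0,1]$, let $(U_0,V_0)$ be the subsequential limit of $(Z^{[T]}_0,f(Z)^{[T]}_0)$. Below, $F$ stands for $Z$ or $f(Z)$. If $\tau=0$, Lemma \ref{regular}(i) gives $\|F-F^{[T]}\|^2\le C(1+\log T)/g\to0$. So in that case $Z_0(0)\Rightarrow U_0$, and \eqref{V0} holds as well.

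Let a bar denote the average over $\Lambda$. From \eqref{sde},
\begin{equation}\label{mean}
d\bar Z=\frac1n\Big(c_n-\frac{\theta+\gamma}2\bar Z-\frac{\theta-\gamma}2\overline{f(Z)}\Big)dt+\sqrt{2/g}\;d\bar W,\qquad \ip{\bar W}_t=t/m^2 .
\end{equation}

Suppose first that $n/m^2$ is bounded. Then $\tau=1$ and $n/T$ is bounded. We have $F^{[s]}_0\to\E F_0$ as $s\to\infty$. Summing Lemma \ref{regular}(i) over $s=2^iT$ gives
\begin{equation}\label{var}
\operatorname{Var}F^{[T]}_0=O(1/g).
\end{equation}
So $U_0$ and $V_0$ are the limits of $\E Z_0$ and $\E f(Z_0)$. Taking expectations in \eqref{mean} and using \eqref{V0}, we get $h(U_0)=c$.

Suppose next that $n/m^2\to\infty$, so that $T=m^2$. Apply Lemma \ref{regular}(iii) with $\nu$ uniform on $\Lambda$ and $s=m^2\sqrt g$. Then use part (i) to pass from $s$ to $T$. This gives
\begin{equation}\label{avg}
\E\big(\bar F-F^{[T]}_0\big)^2\le Cg^{-1/2}.
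\end{equation}
Let $\varphi\in C_c^\infty(\RR)$. Stationarity in \eqref{mean} gives
\[
\E\Big[\varphi(\bar Z)\Big(\frac{\theta+\gamma}2\bar Z+\frac{\theta-\gamma}2\overline{f(Z)}-c_n\Big)\Big]=\frac n{gm^2}\,\E\varphi'(\bar Z).
\]
Since $n/(gm^2)\to1-\tau$, the limit is $\E[\varphi(U_0)(h(U_0)-c)]=(1-\tau)\E\varphi'(U_0)$. This characterizes the law \eqref{init} when $\tau<1$, and forces $h(U_0)=c$ when $\tau=1$.

Thus every subsequential limit has the stated law. The first absolute moments converge because the second moments are bounded, and $\E|U_\tau|=\E V_0=\E M(\tau,U_0)$. \ink

\pf{Proof of Theorem \ref{joint}} By Theorem \ref{approx} we may work with $Z$. Carry out the preceding proof at the sites $x_1,\dots,x_k$ simultaneously. The limits $U^i$ are martingales in their joint filtration, and each solves \eqref{limit} with some Brownian motion $\mathsf W^i$. They have the same initial value, by \eqref{var} or \eqref{avg}.

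Put $t_{ij}=\tau(1-b_{ij})$. If $t<t_{ij}$, then $|x_i-x_j|^2=o(s(t))$. So $U^i_t=U^j_t$ by Lemma \ref{regular}(ii).

If $t>t_{ij}$, then $s(t)=o(|x_i-x_j|^2)$. For fixed $R$, large $n$ and $r\le s(t)$, every site $y$ is then farther than $R\sqrt r$ from $x_i$ or from $x_j$. By the Cauchy--Schwarz inequality and the bounds of Step 1, the cross bracket of the two prelimit martingales has expected variation at most $CR^{1-p_0/2}$ on $[t,\tau]$. Hence $\ip{U^i,U^j}$ is constant after $t_{ij}$.

It follows that $\ip{\mathsf W^i,\mathsf W^j}_t=\min\{t,t_{ij}\}$. A continuous vector martingale that starts at $0$ and has deterministic brackets is Gaussian and independent of the initial $\sigma$-field. Pathwise uniqueness for \eqref{limit} completes the proof. \ink

\subsection{Proofs of Theorems \ref{small} and \ref{transient}}

\pf{Proof of Theorem \ref{small}} We first show that $\zeta<1$. Let $e_1,e_2\in(-1,1)$ be the eigenvalues of $(D_++D_-)^{-1}(D_+-D_-)$. Then $\rho(q)=\rho(0)\sqrt{(1+qe_1)(1+qe_2)}$. So $\rho$ is concave, and it is not constant because $D_+\ne D_-$.

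By a cutoff, $F=w$ may be used in the definition of $\zeta$. From \eqref{wid} we have $\lambda'=\rho'(\mu')\lambda w$. Integrating by parts twice,
\[
\int\frac{(w')^2}w=-\int z\lambda w'=\int\lambda w-\int\rho'(\mu')\,ww'=\int\lambda w+\frac12\int\rho''(\mu')\,\mu''w^2\le\int\lambda w .
\]
Thus $\zeta\le1$. Define
\[
\mathcal LF=F''/\lambda+zF'=(w/\lambda)(F'/w)'.
\]
If $\zeta=1$, then $w$ is a minimizer, so $\mathcal Lw+w=0$. But $\mathcal Lw+w=-z\lambda'w/\lambda$, and $\lambda$ is not constant. Hence $\zeta<1$.

Now put $\tau-t=\tau e^{-2v}$ and $Y_v=U_t/\sqrt{\tau-t}$. The process $Y$ is a diffusion with generator $\mathcal L$. Let $\zeta_K$ be the lowest Dirichlet eigenvalue of $-\mathcal L$ on $(-K,K)$, with positive eigenfunction $F_K$ normalized by $F_K(0)=1$. Then $\zeta_K\downarrow\zeta$ as $K\to\infty$.

For the lower bound on the probability, stop the martingale $e^{\zeta_Kv}F_K(Y_v)$ when $Y$ leaves $(-K,K)$. For large $K$ this gives $\PP(|Y_v|\le K)\ge C_K^{-1}e^{-\zeta_Kv}$. Given this event, $|U_\tau|\le(K+C)\sqrt{\tau-t}$ with probability at least $1/2$, by Chebyshev's inequality. Hence $\PP(|U_\tau|\le\varepsilon)\ge C_K^{-1}\varepsilon^{\zeta_K}$ for small $\varepsilon$.

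For the upper bound we may assume $\zeta>0$. The $F_K$ are concave in the coordinate $\int_0^zw$, which has bounded range. So they are uniformly bounded for $K\ge1$, and a subsequence converges to a bounded positive $F$ with $\mathcal LF=-\zeta F$. Let $0<\zeta'<\zeta$ and $G(z)=(1+z^2)^{-1}$. Since $\mathcal LG/G\to-2$ at infinity, we have $\mathcal L(F+\delta G)\le-\zeta'(F+\delta G)$ for small $\delta>0$. Therefore $\E G(Y_v)=O(e^{-\zeta'v})$. With $\varepsilon=\sqrt{\tau-t}$, Chebyshev's inequality gives $\PP(|U_\tau|\le\varepsilon\mid U_t)\le CG(Y_v)$. So $\PP(|U_\tau|\le\varepsilon)=O(\varepsilon^{\zeta'})$. \ink

\pf{Proof of Theorem \ref{transient}} Fix small $\eta,\delta>0$. Let $Z$ be the stationary solution of \eqref{sde} with $n=\lceil t/\eta\rceil$, $\theta=\gamma=1$ and $c_n=0$. Then $n/m^2$ is bounded, $\tau=1$, $g\sim(\log t)/4\pi$, $\E Z_0=0$ and $U_0=0$. By the proof of Theorem \ref{main}, $Z_0\Rightarrow U_1$. Below, $C$ does not depend on $\eta$ or $\delta$, and $o(1)$ refers to $t\to\infty$.

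Let $\Pi=(I+SA)^{-1}$ with $S=T/\sqrt g$. Since $A\ge1/n$ and $S\le n$, we have $A^{-1}\le2n\Pi$. By Lemma \ref{regular}(iii) and \eqref{var}, $\|\Pi Z\|\to0$. Hence $\|Z\|^2_{-1}=o(t)$.

For $t_0\in[0,t]$, let $\hx^{t_0}$ be the network without abandonment, started empty at time $t_0$ and divided by $\sigma_n$. Repeat the proof of Theorem \ref{approx} from time $t_0$, so that $\Delta(t_0)=-Z(t_0)$. The equation for $\Delta$ now has the additional drift $\hx^{t_0}/n$. This adds to the right side of \eqref{compare} at most
\[
\frac2n(\Delta,A^{-1}\hx^{t_0})\le\frac1t\|\Delta\|_{-1}^2+\eta\|\hx^{t_0}\|^2 .
\]
Also $\|\hx^{t_0}\|\le\|\Delta\|+\|Y\|+\|Z\|$. For small $\eta$, Gronwall's inequality gives
\begin{equation}\label{tavg}
\frac1t\int_{t_0}^{2t}\|\hx^{t_0}(u)-Z(u)\|^2du\le C(\delta+\eta)+o(1),
\end{equation}
uniformly in $t_0$.

Choose $t_0\in[0,t]$ such that $\|\hx^0(t_0+t)-Z(t_0+t)\|^2$ obeys the same bound. Couple $\hx^0$ and $\hx^{t_0}$ as in \eqref{L1}, now with $\kappa=0$. Then $\E|\hx^0_0(u)-\hx_0^{t_0}(u)|$ is nonincreasing. Its value at $t_0+t$ is thus at most its average over $[t_0,t_0+t]$, which is controlled by \eqref{tavg}. Therefore
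\[
\E\big|\hx^{t_0}_0(t_0+t)-Z_0(t_0+t)\big|\le C\sqrt{\delta+\eta}+o(1).
\]
The arrivals are stationary, so $\hx_0^{t_0}(t_0+t)$ has the law of $X_0(t)/\sigma_n$. Letting $t\to\infty$ and then $\delta,\eta\to0$ gives convergence to $U_1$ in the Wasserstein distance of order one. Finally, $\E|U_1|=M(1,0)=\mu(0)$. \ink

\end{document}
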